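# A Short Proof of the Regret Bound for Batched Single-Index Bandits with Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandits with covariates are a standard model for personalized decisions, and in many applications their outcomes become available only in batches. For mean rewards that share a single-index direction, Arya and Song proposed the BIDS algorithm. They showed that, given an accurate pilot direction, its regret has the one-dimensional batched rate. We give a short, self-contained proof of this theorem for the same algorithm, threshold and schedule. The proof needs no recursion over the tree of bins. It works on one high-probability event and compares the pulled arm with an optimal arm at the last test in which both took part. It also removes the growth conditions on the numbers of arms and batches, and shows that a pilot error $\rho$ adds only $O(T\rho^{1+\alpha})$ to the regret over $T$ rounds, where $\alpha$ is the margin parameter. A separate short argument proves the accompanying lower bound, with the sharp dependence on the number of arms.

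## 1. Introduction

Many sequential decisions, from assigning treatments to recommending products, are made after observing features of the individual concerned. The multi-armed bandit with covariates describes this situation. Its nonparametric version assumes little about how rewards depend on the features [13, 14], but the regret then deteriorates quickly with the dimension. A further difficulty, familiar from clinical trials, is that outcomes may be released only a few times during a study [6, 9].

Arya and Song [2] address both difficulties with the *global multi-armed bandit with covariates* (GMABC), in which every mean reward is a function of the same linear projection of the covariate. Their algorithm, *Batched single-Index Dynamic binning and Successive arm elimination* (BIDS), forms bins along a pilot direction and discards arms bin by bin. Their main result [2, Theorem 4.2] states that, with $K$ arms, $M$ batches and an accurate pilot, the expected regret is at most a constant multiple of

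$$
M(K\log T)^{1-\beta_M}T^{\beta_M},\qquad\text{where}\quad \gamma=\frac{1+\alpha}{3},\quad \beta_M=\frac{1-\gamma}{1-\gamma^M}.
$$

Their proof follows the regret down the tree of bins and keeps a separate good event for each bin. In this work, we show that this bookkeeping can be omitted.

**Our Contributions.**

- **A short proof.** We derive the bound from one concentration lemma, one deterministic comparison of two arms, and a sum over batches. The whole argument, including the rounding of the schedule, is in Sections SM2.2 and SM2.3. Its only outside tools are the inequalities of Hoeffding and Chernoff.
- **Pilot accuracy.** The argument does not need the optimal arm to survive. It therefore also gives a bound that depends explicitly on the pilot error, which was left open in [2].
- **Dependence on the number of arms.** Independently of the upper bound, we give a short proof of the lower bound [2, Theorem 4.1], with $K$ in place of $\log K$. This answers another question raised there.

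**Related literature.** The closest work is [2]. Its analysis descends from that of Perchet and Rigollet [13], by way of the batched algorithm and schedule of Jiang and Ma [9]. Good events for individual bins are used again in [10]. Arya [1] obtains batched rates for a nearest-neighbor policy, with a bound linear in $K$. Ma and Cai [11] study arm-specific indices with a different algorithm and $O(\log T)$ epochs. The parametric term in their regret is the counterpart of our term $T\rho^{1+\alpha}$.

The ingredients of our proof have clear precedents. Analyzing successive elimination [5] on a single "clean event" is textbook material [15], and bounding the regret epoch by epoch through a margin condition appears, for example, in [8]. Under misspecification, Zhu et al. [17, Appendix D] run the elimination analysis only down to a critical accuracy and then use that active sets shrink. Our comparison at the last common test is a pointwise form of that idea. What we add is that these devices suffice for BIDS exactly as it is tuned in [2].

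Our lower bound combines the bump functions of [14], the targeting of one batch from [9], and the comparison with a null instance from [3]. An unbatched lower bound of order $K^{1/3}T^{2/3}$ for a related index model is given in [4].

## 2. Problem Setup

We use the model of [2]. There are $K\ge2$ arms, indexed by $[K]=\{1,\dots,K\}$, and $T\ge 2$ rounds. The vectors $(X_t,Y_t^{(1)},\dots,Y_t^{(K)})$ are independent over $t$. Each $X_t$ has law $\mathbb P_X$, with support $\mathcal X\subset\mathbb R^d$, and

$$
\mathbb E[Y_t^{(k)}\mid X_t]=g^{(k)}(X_t),\qquad g^{(k)}(x)=f^{(k)}(x^\top\beta_0),\qquad \|\beta_0\|_2=1 .
$$

An $M$-batch policy $\pi$ fixes a grid $0=t_0<\dots<t_M=T$, and batch $i$ consists of the rounds $t_{i-1}<t\le t_i$. The arm $A_t=\pi_t(X_t)$ may depend on the covariates seen so far, on independent randomization, and on the rewards collected in completed batches. With $g^{(*)}=\max_k g^{(k)}$, the loss in round $t$ and the expected regret are

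$$
r_t=g^{(*)}(X_t)-g^{(A_t)}(X_t),\qquad \mathcal R_T(\pi)=\sum_{t=1}^T\mathbb E[r_t].
$$

Let $\Delta(x)$ be the smallest positive value of $g^{(*)}(x)-g^{(k)}(x)$ over $k\in[K]$, and let $\Delta(x)=0$ if there is none.

**Assumption 1 (Lipschitz Smoothness).** Every $f^{(k)}:\mathbb R\to\mathbb R$ is $L$-Lipschitz, with $L>0$.

**Assumption 2 (Margin).** For some $\alpha\in(0,1]$, $D_0>0$ and $\delta_0\in(0,1)$, we have $\mathbb P_X(0<\Delta(X)\le\delta)\le D_0\delta^\alpha$ whenever $0\le\delta\le\delta_0$.

After replacing $D_0$ by $D_0\vee\delta_0^{-\alpha}$, this inequality holds for all $\delta\ge0$. We use it in that form.

**Assumption 3.** Rewards lie in $[-1,1]$, the law $\mathbb P_X$ has a density, and $\|x\|_2\le R_X$ on $\mathcal X$. There are positive constants $R_0,\underline c_X,\overline c_X$ such that, for every unit vector $v$ with $\|v-\beta_0\|_2\le R_0$, the support of $X^\top v$ is an interval on which its density lies in $[\underline c_X,\overline c_X]$.

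Throughout, we write

$$
N=\frac{T}{K\log T},\qquad e_i=\frac{1-\gamma^i}{1-\gamma^M}\quad(0\le i\le M).
$$

Since $\gamma\le 2/3$, the exponents $e_i$ increase with $i$ and satisfy

$$
e_0=0,\qquad e_1=\beta_M\ge1-\gamma\ge\tfrac13,\qquad e_M=1,\qquad e_i-\gamma e_{i-1}=\beta_M. \tag{2.1}
$$

## 3. BIDS Algorithm for Batched GMABC

We recall the algorithm of [2] for $M\ge 2$. For $M=1$ the regret bound is trivial, because $\beta_M=1$.

**Hierarchical partitioning.** The algorithm receives a unit vector $\beta$, the pilot direction, and split factors $b_0,\dots,b_{M-1}$. Let $w_0$ be the length of the interval $\{x^\top\beta:x\in\mathcal X\}$, and let $n_0=1$. Layer $i$ cuts this interval into $n_i=b_0\cdots b_{i-1}$ pieces of width $w_i=w_0/n_i$. The preimages of these pieces under $x\mapsto x^\top\beta$ are the *bins* of layer $i$. They form a partition $\mathcal B_i$ of $\mathcal X$, and $\mathcal B_{i+1}$ refines $\mathcal B_i$.

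**Algorithm 1 (BIDS).** Give each $C\in\mathcal B_1$ the active set $\mathcal I_C=[K]$. For $i=1,\dots,M$, do the following.

1. During batch $i$, on successive visits of the covariate to a bin $C\in\mathcal B_i$, pull the arms of $\mathcal I_C$ in cyclic order.
2. If $i<M$, *test* each $C\in\mathcal B_i$. Let $m_C$ be its number of visits in batch $i$, and let $\bar Y_C^{(k)}$ be the average reward collected from arm $k$ on those visits. An arm $k\in\mathcal I_C$ *passes* if

$$
\max_{l\in\mathcal I_C}\bar Y_C^{(l)}-\bar Y_C^{(k)}\le U_C:=4\sqrt{\frac{2\log(2KTw_i)}{\lfloor m_C/K\rfloor\vee1}} . \tag{3.1}
$$

3. The arms that pass form the active set of every bin of $\mathcal B_{i+1}$ contained in $C$.

In [2], a bin with one remaining arm is no longer split. Splitting it anyway changes no action, so the policy is the same. The convention used when an active arm has no observations does not affect our proof.

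We call an arm *active at $x$ in batch $i$* if it belongs to $\mathcal I_C$ for the bin $C\in\mathcal B_i$ containing $x$. For each $x$, the set of active arms can only shrink from batch to batch.

**Split factors and batch sizes.** As in [2], take $a\asymp N^{\beta_M}$, $L_0=L(2^{3/2}R_X+1)$ and $c_B=4(4L_0+1)^{-2}\,\overline c_X^{\,-1}$, and set

$$
b_0=\lfloor a^{1/3}\rfloor,\qquad b_i=\lfloor b_{i-1}^\gamma\rfloor\qquad(1\le i\le M-2), \tag{3.2}
$$

$$
t_i-t_{i-1}=\lfloor c_BKw_i^{-3}\log(2KTw_i)\rfloor\qquad(1\le i\le M-1). \tag{3.3}
$$

The last factor $b_{M-1}$ can be any positive integer. For large $M$, the grid (3.3) may run past $T$, and play then stops at round $T$. In the analysis we let the process continue and count only the first $T$ rounds.

The constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ in our proofs depend only on the parameters in Assumptions 1–3 and on the constants in $a\asymp N^{\beta_M}$.

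## 4. Regret bounds

We state the lower bound first and then the main result. The two proofs are independent.

### 4.1. Fundamental limits

The lower bound uses the following condition from [2, 14], which holds for Bernoulli rewards.

**Assumption 4.** There are $\tau\in(0,1/2)$ and $\kappa>0$ such that, given the covariate, a reward of arm $k$ with mean $\theta\in[\frac12-\tau,\frac12+\tau]$ has a law $P_\theta^{(k)}$ on $[-1,1]$, and $\mathrm{KL}(P_\theta^{(k)},P_{\theta'}^{(k)})\le(\theta-\theta')^2/\kappa^2$ throughout this range.

**Theorem 4.1.** *Let $0<\alpha\le1$, let Assumption 4 hold, and put $\eta=\tau\wedge(\kappa/2)$. For every $M$-batch policy $\pi$ with a prespecified grid, there is an instance satisfying Assumptions 1–3, with constants depending only on $\alpha$ and $\eta$, on which*

$$
\mathcal R_T(\pi)\ge\frac{\eta}{16}\,(K\wedge T)^{1-\beta_M}\,T^{\beta_M}.
$$

The proof is in Section SM2.1. The theorem implies the lower bound of order $(\log K)^{1-\beta_M}T^{\beta_M}$ in [2] whenever $\log K\le T$. Some such restriction is unavoidable, because the regret never exceeds $2T$.

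### 4.2. Regret upper bounds

The quality of the pilot is measured by $\sin\angle(\beta,\beta_0)=\{1-(\beta^\top\beta_0)^2\}^{1/2}$.

**Assumption 5.** The pilot satisfies $\sin\angle(\beta,\beta_0)\le\rho\le R_0/\sqrt2$.

Since $\min_\pm\|\pm\beta-\beta_0\|_2^2=2(1-|\beta^\top\beta_0|)\le2\rho^2$, the density bounds of Assumption 3 then apply to $X^\top\beta$. In particular, $w_0\asymp1$.

**Theorem 4.2.** *Let Assumptions 1–3 and 5 hold, and let $\pi$ be BIDS with the schedule (3.2)–(3.3). There are constants $C_1$ and $N_0$, independent of $T$, $K$, $M$ and $\rho$, such that whenever $N\ge N_0$,*

$$
\mathcal R_T(\pi)\le C_1\left\{M(K\log T)^{1-\beta_M}T^{\beta_M}+T\rho^{1+\alpha}\right\}. \tag{4.1}
$$

*In particular, if $\rho=O(N^{-1/3})$, then for a constant $C_2$ independent of $T$, $K$ and $M$,*

$$
\mathcal R_T(\pi)\le C_2\,M(K\log T)^{1-\beta_M}T^{\beta_M}. \tag{4.2}
$$

The proof is in Section SM2.2. Theorem 4.2 of [2] asserts (4.2) for large $T$, assuming $K=O(\log T)$, $M=O(\log T)$ and $\rho=O(N^{-1/3})$. These conditions give $N\to\infty$ and $\rho\to0$, so that theorem is contained in ours. By Theorem 4.1, the bound (4.2) is optimal in both $T$ and $K$, up to the factor $M(\log T)^{1-\beta_M}$.

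**Remark 4.3 (Why the tree recursion can be dropped).** The proof in [2] allows each sample mean a deviation of $U_C/4$. At that level, a union bound over layer $i$ would cost regret of order $w_i^{-2}$, which can exceed the target. Each failure is therefore charged to its own bin. This leads to good events for bins and their ancestors, two kinds of regret per bin, a recursion between them, and three families of terms to estimate.

However, the constant $c_B$ leaves room for a deviation of $3U_C/8$. At that level a whole layer fails with probability $O(1/T)$, so one event is enough. We also condition on the covariates. This removes the population averages over bins and the lemma on independence of rewards at stopping times.

**Remark 4.4 (Effect of pilot accuracy).** The proof in [2] uses $\rho\le w_i$ in every layer, so that good arms survive. For fixed $M$ and large $T$, this follows from $\rho=O(N^{-1/3})$. For $M\asymp\log T$ we have $w_{M-1}\asymp N^{-1/3}$, and the inequality depends on the implied constants. Our proof does not need it.

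**Remark 4.5 (No pilot estimate).** Suppose that an additional initial batch of $t_{\rm init}$ rounds produces a direction satisfying Assumption 5 with probability at least $1-1/T$. Conditioning on that batch shows that (4.1) remains valid after adding $2t_{\rm init}+2$. If $\rho=\widetilde O(\sqrt{K/t_{\rm init}})$, as for the estimator in [2], then balancing $t_{\rm init}$ against $T\rho^{1+\alpha}$ gives an extra cost of

$$
\widetilde O\big(K^{(1+\alpha)/(3+\alpha)}\,T^{2/(3+\alpha)}\big),
$$

where $\widetilde O$ hides powers of $\log T$. The corresponding term in [2] is $\widetilde O(K^{1/3}T^{2/3})$.

## 5. Conclusion

BIDS can be analyzed in much the same way as successive elimination without covariates. On a single event, every arm it pulls is nearly optimal at the current covariate, and the margin condition turns this into the regret bound. The same argument quantifies the cost of an inaccurate pilot, and the lower bound shows that the polynomial dependence on $K$ is necessary. We have not determined the optimal regret when the direction must be learned within a fixed number of batches.

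---

# Supplement Material

## SM1. A summary table of notations

| Notation | Description |
|---|---|
| $N$, $e_i$ | $T/(K\log T)$ and $(1-\gamma^i)/(1-\gamma^M)$ |
| $\mathcal B_i$, $n_i$, $w_i$ | Bins of layer $i$, their number, and their width along $\beta$ |
| $\mathcal I_C$, $m_C$, $U_C$ | Active arms, number of visits, and threshold of bin $C$ |
| $\bar Y_C^{(k)}$ | Average reward of arm $k$ in bin $C$ |
| $r_t$, $\rho$ | Loss in round $t$, and bound on the pilot error |

## SM2. Proofs for Section 4

### SM2.1. Proof of Theorem 4.1

**The covariates.** Let $\beta_0=(1,0,\dots,0)$ and $X=(V,(1-|V|)Z)$. Here $V$ is uniform on $[-1,1]$, and $Z$ is independent of $V$ and uniform on the unit ball of $\mathbb R^{d-1}$. If $d=1$, take $X=V$. Then $X$ has a density and $\|X\|_2\le1$.

Let $v=(v_1,v')$ be a unit vector within distance $1/4$ of $\beta_0$. Given $Z$, the projection $X^\top v$ is a continuous piecewise linear function of $V$, with range $[-v_1,v_1]$ and slopes $v_1\pm Z^\top v'\in[\frac12,\frac54]$. Its density on that range thus lies in $[\frac25,1]$, as Assumption 3 requires. (We avoid the truncated normal law of [2], whose projected densities vanish at the endpoints when $v$ is not a coordinate direction.)

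**The batch.** Put $K'=K\wedge T$ and $S=T/K'\ge1$. Let $i\ge1$ be the least index with $t_i\ge K'S^{e_i}$, which exists because $e_M=1$. Set $h=S^{-e_{i-1}/3}\le1$. By the minimality of $i$ and by (2.1),

$$
h^3t_{i-1}\le K,\qquad t_ih^{1+\alpha}\ge K'S^{\beta_M}. \tag{SM-1}
$$

**The rewards.** Let $D=\lceil h^{\alpha-1}\rceil$, so that $h^\alpha\le Dh\le2h^\alpha\le2$. Choose disjoint open intervals $J_1,\dots,J_D\subset[-1,1]$ of length $h$. Let $\varphi_j(u)=2\eta\operatorname{dist}(u,\mathbb R\setminus J_j)$, a tent of height $\eta h\le\tau$. For $\omega\in[K]^D$, define

$$
f_\omega^{(k)}=\tfrac12+\sum_{j:\,\omega_j=k}\varphi_j .
$$

These functions are $2\eta$-Lipschitz. Outside the intervals we have $\Delta=0$. Given $V\in J_j$, the gap $\Delta(X)=\varphi_j(V)$ is uniform on $[0,\eta h]$. Hence

$$
\mathbb P_X(0<\Delta(X)\le\delta)=\frac{Dh}{2}\Big(1\wedge\frac{\delta}{\eta h}\Big)\le\eta^{-\alpha}\delta^\alpha,
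$$

and Assumptions 1 and 2 hold.

**The regret.** Fix a round $t\le t_i$, an index $j$, and all coordinates of $\omega$ except $\omega_j$. The information available to the policy before it sees $X_t$ is independent of $X_t$, and it contains no reward from after round $t_{i-1}$. Let $Q_k$ be its law when $\omega_j=k$, and let $Q_0$ be its law when the $j$th tent is removed. The chain rule for the KL divergence and (SM-1) give

$$
\sum_{k=1}^K\mathrm{KL}(Q_0,Q_k)\le\frac{\eta^2h^2}{\kappa^2}\sum_{k=1}^K\sum_{s\le t_{i-1}}\mathbb P_0(V_s\in J_j,\ A_s=k)\le\frac{h^3t_{i-1}}8\le\frac K8,
$$

where $\mathbb P_0$ refers to the instance without the $j$th tent. We apply Pinsker's inequality, $|P(E)-Q(E)|\le\sqrt{\mathrm{KL}(P,Q)/2}$ [16], and the concavity of the square root. For every $x$, they give

$$
\frac1K\sum_{k=1}^KQ_k(\pi_t(x)=k)\le\frac1K+\frac14\le\frac34 .
$$

Now let $\omega$ be uniform on $[K]^D$. Given $X_t=x$ with $x_1\in J_j$, the policy misses arm $\omega_j$ with probability at least $1/4$, and then loses $\varphi_j(x_1)$. Since $\mathbb E[\varphi_j(V)]=\eta h^2/4$, the regret averaged over $\omega$ is at least

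$$
t_iD\,\frac{\eta h^2}{16}\ge\frac{\eta}{16}\,t_ih^{1+\alpha}\ge\frac{\eta}{16}\,K'S^{\beta_M}.
$$

Some $\omega$ attains this bound. ∎

### SM2.2. Proof of Theorem 4.2

Let $\mathcal E$ be the event that, for all $1\le j\le M-1$, $C\in\mathcal B_j$, $k\in\mathcal I_C$ and $x\in C$,

$$
8L_0w_j\le U_C\le c_1w_j
\qquad\text{and}\qquad
|\bar Y_C^{(k)}-g^{(k)}(x)|\le\varepsilon_C:=\tfrac38U_C+L_0(w_j\vee\rho), \tag{SM-2}
$$

where $c_1=16(\underline c_Xc_B)^{-1/2}$. Section SM2.3 shows that $w_i^{-3}\asymp N^{e_i}$ and $\mathbb P(\mathcal E^c)\lesssim M/T$.

**Controlling the active arms.** Let $c=2(c_1+L_0+\overline c_X)$. We claim that on $\mathcal E$, every arm $k$ that is active at $x$ in batch $i$ satisfies

$$
g^{(*)}(x)-g^{(k)}(x)\le\delta_i:=c\,(w_{i-1}\vee\rho). \tag{SM-3}
$$

For $i=1$, the left side is at most $2\le2\overline c_Xw_0$. For $i\ge2$, fix an arm $k^*$ that is optimal at $x$. Let $j$ be the last of the batches $1,\dots,i-1$ in which $k^*$ is active at $x$, and let $C\in\mathcal B_j$ contain $x$. Both $k$ and $k^*$ took part in the test of $C$, and $k$ passed it. Therefore

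$$
g^{(*)}(x)-g^{(k)}(x)\le\bar Y_C^{(k^*)}-\bar Y_C^{(k)}+2\varepsilon_C\le U_C+2\varepsilon_C\le c\,(w_j\vee\rho).
$$

If $j=i-1$, this is (SM-3). Otherwise $k^*$ failed the test of $C$. Since $k^*$ is optimal at $x$, some $l\in\mathcal I_C$ then satisfies

$$
U_C<\bar Y_C^{(l)}-\bar Y_C^{(k^*)}\le2\varepsilon_C=\tfrac34U_C+2L_0(w_j\vee\rho).
$$

As $U_C\ge8L_0w_j$, this forces $w_j<\rho$. Thus $w_j\vee\rho=\rho$, and (SM-3) holds again.

**Regret upper bound.** Let $t$ be a round of batch $i$. If $r_t>0$, then $0<\Delta(X_t)\le r_t$. So (SM-3) and the margin condition give

$$
\mathbb E[r_t\mathbf 1_{\mathcal E}]\le\delta_i\,\mathbb P(0<\Delta(X_t)\le\delta_i)\le D_0\delta_i^{1+\alpha}\lesssim N^{-\gamma e_{i-1}}+\rho^{1+\alpha},
$$

where we used $1+\alpha=3\gamma$. Batch $i$ has $O(N^{e_i}K\log T)$ rounds. This follows from (3.3) when $i<M$, and from $e_M=1$ when $i=M$. Summing over $t\le T$, and using $r_t\le2$ on $\mathcal E^c$, we get

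$$
\mathcal R_T(\pi)\lesssim T\,\mathbb P(\mathcal E^c)+K\log T\sum_{i=1}^MN^{e_i-\gamma e_{i-1}}+T\rho^{1+\alpha}\lesssim M(K\log T)N^{\beta_M}+T\rho^{1+\alpha}
$$

by (2.1). This is (4.1). Finally, if $\rho=O(N^{-1/3})$, then $T\rho^{1+\alpha}=O\big((K\log T)N^{1-\gamma}\big)$, and (4.2) follows from $1-\gamma\le\beta_M$. ∎

### SM2.3. Supporting Lemmas

Both lemmas are stated under the hypotheses of Theorem 4.2, with $N_0$ sufficiently large. The first checks that the rounding in (3.2) is harmless, however large $M$ is.

**Lemma SM-1.** *Uniformly in $M$ and in $0\le i\le M-1$, we have $w_i^{-3}\asymp N^{e_i}$.*

*Proof.* Write $\log b_l=\gamma\log b_{l-1}-\xi_l$ for $1\le l\le M-2$. Then $0\le\xi_l\le1/b_l$, and $\xi_l=0$ once $b_{l-1}=1$. Until that happens, $b_l\le2^{-1/3}b_{l-1}$. Hence $\sum_l\xi_l\le(1-2^{-1/3})^{-1}$, and summing over $l<i$ gives

$$
\log n_i=\log b_0+\gamma\log n_{i-1}+O(1).
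$$

Also $3\log b_0=\beta_M\log N+O(1)$. By (2.1), the numbers $z_i=3\log n_i-e_i\log N$ therefore satisfy $z_0=0$ and $z_i=\gamma z_{i-1}+O(1)$. They are bounded because $\gamma\le2/3$. The claim follows from $w_i=w_0/n_i$ and $w_0\asymp1$. ∎

The second lemma uses two classical inequalities.

- **Chernoff** [12]. A binomial variable $m$ with mean $\mu$ satisfies $\mathbb P(|m-\mu|>\mu/2)\le2e^{-\mu/12}$.
- **Hoeffding** [7]. An average of $n$ independent variables in $[-1,1]$ differs from its expectation by more than $s$ with probability at most $2e^{-ns^2/2}$.

**Lemma SM-2.** *The event $\mathcal E$ defined by (SM-2) satisfies $\mathbb P(\mathcal E^c)\lesssim M/T$.*

*Proof.* Fix $C\in\mathcal B_j$ with $1\le j\le M-1$. Write $w=w_j$, $\ell=\log(2KTw)$ and $\lambda=c_B\ell w^{-2}$. Lemma SM-1 and (2.1) give $N^{-1/3}\lesssim w\lesssim N^{-1/9}$. Since $K,N\le T$, it follows that $\ell\asymp\log T$ and $\lambda\gtrsim N^{2/9}\log T$.

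*The threshold.* The count $m_C$ is binomial, with mean

$$
\mu=\lfloor K\lambda/w\rfloor\,\mathbb P_X(C)\in[\underline c_XK\lambda/2,\ \overline c_XK\lambda].
$$

By Chernoff's inequality, outside an event of probability at most $T^{-2}$, the integer $q=\lfloor m_C/K\rfloor$ satisfies $1\le\underline c_X\lambda/8\le q\le2\overline c_X\lambda$. In that case $U_C^2=32\ell/q$, so

$$
4(4L_0+1)^2w^2=\frac{16w^2}{\overline c_Xc_B}\le U_C^2\le\frac{256w^2}{\underline c_Xc_B}.
$$

This gives the first part of (SM-2).

*The noise.* Condition on all covariates and on the rewards of batches $1,\dots,j-1$, and suppose that $q$ lies in the range above. The conditioning fixes $\mathcal I_C$, $U_C$ and every action in batch $j$. For $k\in\mathcal I_C$, the variable $\bar Y_C^{(k)}$ is then an average of at least $q$ independent rewards, with means $g^{(k)}(X_t)$ at points $X_t\in C$. By Hoeffding's inequality, it differs from its conditional expectation by more than $\frac38U_C$ with probability at most

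$$
2\exp(-9qU_C^2/128)=2e^{-9\ell/4}\le2(2KTw)^{-2}.
$$

*The bias.* Write $\beta_0=(\beta^\top\beta_0)\beta+u$, where $\|u\|_2=\sin\angle(\beta,\beta_0)\le\rho$. For $x,y\in C$,

$$
|g^{(k)}(x)-g^{(k)}(y)|\le L|(x-y)^\top\beta_0|\le L(w+2R_X\rho)\le L_0(w\vee\rho).
$$

So the conditional expectation of $\bar Y_C^{(k)}$ is within $L_0(w\vee\rho)$ of $g^{(k)}(x)$ for every $x\in C$. Together with the noise bound, this gives the second part of (SM-2).

A union bound over at most $K$ arms shows that (SM-2) fails for $C$ with probability $O((Tw)^{-2})$. Layer $j$ has $O(1/w)$ bins, so it fails with probability $O(w^{-3}T^{-2})$. This is $O(1/T)$, because $w^{-3}\lesssim N\le T$. Summing over the $M-1$ layers completes the proof. ∎
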